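# Inverse Exponents for Minimum-Norm Interpolation in Weighted Variation Spaces: Upper Bounds and Counterexamples

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how fast minimum-norm interpolants in the weighted ReLU$^s$ variation space $\mathcal V$ on the unit ball of $\mathbb R^d$, $d\ge2$, must converge in $L_2$ to force the target into $\mathcal V$. The nodes are quasi-uniform and separated from the boundary, and their fill distances $h$ decrease geometrically. For interpolants of width $O(h^{-\nu})$, we show that an error $O(h^\beta)$ with
$$\beta>\frac\nu2+\frac{(2s+1)(d+2s)}{4s}$$
suffices, with no hypothesis on Gram matrices. A counterexample shows that the second term cannot be lowered in any dimension. In the plane, the exact threshold without a width restriction is $s+\frac32+\frac1{2s}$. For interpolants that are minimal up to summable relative gaps, we determine the exact threshold whenever $d\le\max\{4,2s+1\}$, and bound it within a factor $d/(d-1)$ otherwise. For ReLU this threshold equals $3$, $4$ and $5$ in dimensions $2$, $3$ and $4$.

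## 1 Introduction

Minimum-norm interpolation is a standard model for the way an overparameterized network selects one of the many functions that fit its data. A direct theorem bounds the resulting error when the target has finite norm. An inverse theorem deduces finiteness of the norm from the decay of the error. This paper concerns the rate of decay that an inverse theorem requires.

For kernels with native space $H^\tau$, Wenzel [3] proved that an $L_2$ error $O(h^\beta)$ with $\beta>\tau$, uniform over quasi-uniform node sets, implies membership in $H^\tau$. The direct and inverse exponents then agree. For shallow ReLU$^s$ networks with prescribed hidden parameters, inverse theorems are proved in [4, 5] under separation or coefficient conditions. The critical order in those works is
$$\beta_0:=\frac{d+2s+1}{2}.$$

Li, Shi and Zhou [1] treat free hidden parameters, in a weighted variation space $\mathcal V$ that extends the construction of [2]. Their direct rate is $h^{(2s+1)/4}$. Their inverse result [1, Corollary 3.1] assumes that two successive interpolants use $O(h^{-\nu})$ atoms whose Gram matrix has smallest eigenvalue $\gtrsim h^{2\eta}$. It concludes that $f\in\mathcal V$ when $\beta>\nu/2+\eta$. The spectral hypothesis concerns the output of the optimization, and [1] asks for conditions that are easier to verify and for an inverse theory matching the direct one.

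In this paper, we replace the spectral hypothesis by conditions on the nodes alone and identify the obstructions to any further improvement. Put
$$\beta_{\rm r}:=\beta_0+\frac d{4s}=\frac{(2s+1)(d+2s)}{4s},\qquad \gamma:=\frac{\lfloor (d+1)^2/4\rfloor}{4s},$$
$$\beta_+:=\beta_0+\max\Big\{\gamma,\frac{d(d-1)}{4(s+1)}\Big\},\qquad 
\beta_-:=\begin{cases}\beta_+,& d\le 2s+1,\\[2pt] \beta_0+\max\Big\{\gamma,\dfrac{(d-1)^2}{4(s+1)}\Big\},& d>2s+1.\end{cases}$$
The following results hold for $d\ge2$ and for quasi-uniform, boundary-separated nodes at geometric scales.

1. An error $O(h^\beta)$ implies $f\in\mathcal V$ if $\beta>\beta_+$. For interpolants of width $O(h^{-\nu})$, the condition $\beta>\nu/2+\beta_{\rm r}$ also suffices.
2. For every $\beta<\beta_{\rm r}$ there are nodes and a target $f\notin\mathcal V$ whose minimum-norm interpolants are unique, have width $O(\log\log(1/h))$, and converge at rate $h^\beta$. Thus neither the direct exponent nor $\beta_0$ is a valid inverse exponent. For $d=2$ we have $\beta_{\rm r}=\beta_+$.
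3. The first result also holds for interpolants that are minimal up to summable relative gaps. In this larger class, membership in $\mathcal V$ can fail for every $\beta<\beta_-$. We have $\beta_-=\beta_+$ whenever $d\le\max\{4,2s+1\}$.

The excess over $\beta_0$ arises because nodes at mutual distance $h$ can resolve ridges much thinner than $h$. Measuring this effect is an incidence problem for separated points and thin slabs.

Several ingredients come from earlier work. We use the ridgelet analysis of Candès [7] and the high–low method of Guth, Solomon and Wang [8], which Tammen [9] developed for well-spaced slabs. Our bound on certificate coefficients is a local version of Alexander's discrepancy inequality [10]. The counterexamples use jittered sampling with moment corrections, as in [11, 12], and dual certificates, which are studied for ReLU networks in [6]. The summation of norm increments over scales follows [1]. We prove all of these estimates in the form needed here.

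Section 2 fixes notation, Section 3 states the theorems, and Section 4 discusses what remains open. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Weighted variation spaces

Fix integers $d\ge2$ and $s\ge1$. Let $\mathbb B$ be the open unit ball, and let $\Pi_s$ denote the polynomials of degree at most $s$. For a unit vector $\xi$, set
$$\phi_{\xi,t}(x)=(\xi\cdot x-t)_+^s,\qquad w(t)=(1-t)^{(d+2s)/4},\qquad \psi_{\xi,t}=\phi_{\xi,t}/w(t),$$
with $\psi_{\xi,1}=0$. The space $\mathcal V$ consists of the functions $u=\int\psi_{\xi,t}\,d\mu$ on $\mathbb B$, where $\mu$ is a finite signed measure on $\mathbb S^{d-1}\times[-1,1]$. The norm $\|u\|_{\mathcal V}$ is the least total variation $\|\mu\|$ of such a measure.

We use two facts from [1, Section 2.1]. Elements of $\mathcal V$ are continuous on $\mathbb B$, with bounded point evaluations. An $L_2(\mathbb B)$ limit of a bounded sequence in $\mathcal V$ belongs to $\mathcal V$.

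A set is *$h$-separated* if its distinct points are at distance at least $h$. Implicit constants may depend on $d$, $s$ and fixed auxiliary parameters, but never on $h$.

### 2.2 The interpolation problem

Let $X_j\subset\mathbb B$ be finite sets with fill distances $h_j=\sup_{x\in\mathbb B}\operatorname{dist}(x,X_j)$. We call $(X_j)$ *regular* if there are constants $\kappa>0$ and $0<\underline\rho\le\overline\rho<1$ such that
$$\underline\rho h_j\le h_{j+1}\le\overline\rho h_j,\qquad X_j\text{ is }\kappa h_j\text{-separated},\qquad |x|\le1-\kappa h_j\quad(x\in X_j).$$

Let $f\in L_2(\mathbb B)$ have prescribed values at the nodes, and put
$$m_j=\inf\{\|g\|_{\mathcal V}:g=f\text{ on }X_j\}.$$
Interpolants $g_j\in\mathcal V$ of these data are *minimal* if $\|g_j\|_{\mathcal V}=m_j$. They are *almost minimal* if
$$\|g_j\|_{\mathcal V}\le(1+b_j)m_j,\qquad b_j\ge0,\qquad\sum_jb_j<\infty.$$
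Write $e_j=\|f-g_j\|_{L_2(\mathbb B)}$. If $f$ is continuous and $m_j\to\infty$, then $f\notin\mathcal V$.

### 2.3 Certificates supported on the nodes

A signed measure $\lambda$ with compact support in $\mathbb B$ has dual norm
$$\|\lambda\|_*=\sup_{\xi,t}|\lambda(\psi_{\xi,t})|.$$
By finite-dimensional duality, some $\lambda$ supported on $X_j$ satisfies $\|\lambda\|_*\le1$ and $\lambda(g_j)=m_j$.

The identity $(\xi\cdot x-t)^s=\phi_{\xi,t}+(-1)^s\phi_{-\xi,-t}$ and Taylor's formula give $\|\cos(\omega\cdot x+b)\|_{\mathcal V}\lesssim(1+|\omega|)^{s+1}$. By Fourier inversion, a smooth bump of radius $h$ and height one has norm $O(h^{-s-1})$. Hence data bounded by one on an $h$-separated set have an interpolant of norm $O(h^{-d-s-1})$. Dually, every measure on such a set satisfies
$$\|\lambda\|\lesssim h^{-d-s-1}\|\lambda\|_*.\tag{2.1}$$

## 3 Main Results

### 3.1 The inverse theorem

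**Theorem 3.1.** *Let $(X_j)$ be regular, let $(g_j)$ be almost minimal, and suppose that $e_j=O(h_j^\beta)$. Then $f\in\mathcal V$ in each of the following cases.*

*(a) $\beta>\beta_+$.*

*(b) The norm of $g_j$ is attained by a representation with $O(h_j^{-\nu})$ atoms, where $\nu\ge0$, and $\beta>\nu/2+\beta_{\rm r}$.*

For regular nodes, part (b) gives the conclusion of [1, Corollary 3.1] with $\eta=\beta_{\rm r}$, whatever the spectra of the Gram matrices. The proof occupies Appendices A–C.

### 3.2 Lower bounds and sharpness

**Theorem 3.2.** *For every $0<\beta<\beta_{\rm r}$ there are a regular sequence $(X_j)$ and a bounded continuous function $f\notin\mathcal V$ with the following properties. The minimal interpolant $g_j$ is unique, its norm is attained by a representation with $O(\log(j+1))$ atoms, and $e_j=O(h_j^\beta)$.*

The example meets the width condition for every $\nu>0$, so $\beta_{\rm r}$ cannot be replaced by a smaller constant in Theorem 3.1(b). If separation between nodes is dropped, the construction works for every $\beta$; see Remark D.4.

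**Theorem 3.3.** *For every $0<\beta<\beta_-$ there are a regular sequence $(X_j)$, a bounded continuous function $f\notin\mathcal V$, and almost minimal interpolants $g_j$ with $e_j=O(h_j^\beta)$. The gaps satisfy $b_j=O(h_j^c)$ for some $c>0$.*

Theorems 3.2 and 3.3 are proved in Appendices D and E. For either class of interpolants, define the *inverse threshold* as the infimum of those $\beta$ for which $e_j=O(h_j^\beta)$ along a regular sequence always implies $f\in\mathcal V$.

**Corollary 3.4.** *For minimal interpolants, the inverse threshold lies in $[\beta_{\rm r},\beta_+]$ and equals $s+\frac32+\frac1{2s}$ when $d=2$. For almost minimal interpolants, it lies in $[\beta_-,\beta_+]$ and equals $\beta_+$ when $d\le\max\{4,2s+1\}$.*

In all cases $\beta_+/\beta_-\le d/(d-1)$. For ReLU, whose direct exponent is $3/4$, the values are as follows.

| $d$ | $\beta_0$ | $\beta_{\rm r}$ | $\beta_-$ | $\beta_+$ |
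|---|---|---|---|---|
| 2 | 5/2 | 3 | 3 | 3 |
| 3 | 3 | 15/4 | 4 | 4 |
| 4 | 7/2 | 9/2 | 5 | 5 |
| 5 | 4 | 21/4 | 25/4 | 13/2 |

**Remark 3.5.** The relaxation in Theorem 3.3 matters in high dimension. The solutions supplied by the representer theorem [1, Proposition 2.2] satisfy the width condition with $\nu=d$. For them, the threshold is at most $d/2+\beta_{\rm r}$, which is linear in $d$. For fixed $s$, the exponent $\beta_-$ is quadratic in $d$.

## 4 Discussion and Conclusion

Regularity of the nodes is enough for an inverse theorem. The required $L_2$ rate, however, strictly exceeds both the direct rate and the critical Sobolev order $\beta_0$. The three obstructions found here come from nodes placed close to a hyperplane, close to a flat of about half the dimension, and close to a lattice.

We have not determined the threshold for minimal interpolants when $d\ge3$, nor for almost minimal interpolants when $d>\max\{4,2s+1\}$. The endpoint exponents are also open. Finally, as in [1], the error hypothesis concerns one sequence of node sets. A hypothesis that is uniform over all quasi-uniform node sets, as in [3], may allow a smaller exponent.

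## Appendix

Appendices A and B contain the analytic and geometric estimates, and Appendix C combines them to prove Theorem 3.1. Appendices D and E, which are independent of the first three, construct the counterexamples.

### A Ridgelet Estimates

Write $x=(x',x_d)$. For $H=(\zeta,t)\in\mathbb R^{d-1}\times\mathbb R$, put $\ell_H(x)=x_d-\zeta\cdot x'-t$, and call $\zeta$ the slope of $H$. The symbol $\int_Q$ denotes integration over $\zeta\in Q$ and $t\in\mathbb R$. Let $Q_0=[-2,2]^{d-1}$.

Fix a large integer $R$ and a nonzero real function $\varphi=\varphi_0^{(R)}$, where $\varphi_0\in C_c^\infty(-1,1)$ and $|\varphi|\le1$. For a measure or function $a$, define
$$W_\epsilon a(H)=\int\varphi(\ell_H(x)/\epsilon)\,da(x).$$
In Appendices A and B, $X$ is an $h$-separated subset of the closed unit ball, $a=\sum_{x\in X}a_x\delta_x$, and $\|a\|_2^2=\sum a_x^2$. For a given $Y\subset X$, let
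$$n_\rho(H)=\#\{y\in Y:|\ell_H(y)|\le\rho\}.$$

**Lemma A.1.** *Let $Q\subset[-3,3]^{d-1}$ be a cube of side $\alpha$.*

*(i) $\int_Q|W_\epsilon a|^2\lesssim\epsilon(\alpha+\epsilon/h)^{d-1}(1+\epsilon/h)\|a\|_2^2$.*

*(ii) Suppose that $n_h\le B$ for all slopes in $Q$, and put $\Lambda=B/(\alpha h)$. There is a constant $C_0$ such that, for $\rho\le\alpha h$,*
$$\int_Qn_\rho^2\,\mathbf 1_{\{n_\rho\ge C_0\Lambda\rho\}}\lesssim\rho\,\alpha^{d-1}\#Y.$$

*Proof.* Convolve $a$ with a modulated bump of radius $h/2$ and apply Plancherel's theorem. This shows that the integral of $|\widehat a|^2$ over any ball of radius $1/h$ is $O(h^{-d}\|a\|_2^2)$. The set $\{r(-\zeta,1):\zeta\in Q,\ |r|\asymp S\}$ is covered by $O((1+\alpha Sh)^{d-1}(1+Sh))$ such balls, and the Jacobian of this parametrization is $|r|^{d-1}$. Therefore
$$\int_{\zeta\in Q}\int_{|r|\asymp S}|\widehat a(-r\zeta,r)|^2\,dr\,d\zeta\lesssim S\Big(\alpha+\frac1{Sh}\Big)^{d-1}\Big(1+\frac1{Sh}\Big)\|a\|_2^2.\tag{A.1}$$
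For (i), apply Plancherel's theorem in $t$ and sum over dyadic $S$, using $|\widehat\varphi(r)|\lesssim\min\{|r|^R,|r|^{-R}\}$.

For (ii), majorize $n_\rho$ by $F=\sum_{y\in Y}\varphi_1(\ell_H(y)/\rho)$, where $\mathbf 1_{[-1,1]}\le\varphi_1\in C_c^\infty(-2,2)$. Split $F$ smoothly into the frequencies in $t$ below and above $1/(\alpha h)$. The integral of $F$ over any $t$-interval of length $\alpha h$ is $O(B\rho)$, so the low part is $O(\Lambda\rho)$. For large $C_0$, the high part therefore dominates on the stated set. By (A.1), its squared integral is $O(\rho\alpha^{d-1}\#Y)$. ∎

We next record a reconstruction formula. Choose a smooth, even, $0$-homogeneous partition of unity $1=\sum_{i\le d}M_i(\omega)$, with $M_i\ge0$ supported where $2|\omega_i|\ge\max_l|\omega_l|$. Write $M_d(\omega)=\chi(-\omega'/\omega_d)$, and set
$$\Psi(t)=\int\varphi(t+r)\varphi(r)\,dr,\qquad K(x)=\int\chi(\zeta)\Psi(x_d-\zeta\cdot x')\,d\zeta.$$
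Then $K(0)>0$, and integration by parts in $\zeta$ gives $|K(x)|\lesssim(1+|x|)^{-R}$. Moreover, $\widehat K$ is a constant multiple of $M_d(\omega)|\widehat\varphi(\omega_d)|^2|\omega_d|^{1-d}$.

Consequently, summing $\int_0^\infty v*\epsilon^{-d}K(\cdot/\epsilon)\,d\epsilon/\epsilon$ over the $d$ choices of vertical coordinate gives a fixed multiple of $v$. The integrals converge uniformly if $v$ is Lipschitz and compactly supported. For such $v$,
$$|a(v)|\lesssim\sum_{\text{coordinates}}\int_0^\infty I_\epsilon\frac{d\epsilon}\epsilon,\qquad I_\epsilon:=\epsilon^{-d-1}\int_{Q_0}|W_\epsilon a|\,|W_\epsilon v|.\tag{A.2}$$
Since $|\widehat\varphi(r)|^2\lesssim|r|^{d-1}$, Plancherel's theorem also gives
$$\int_{Q_0}|W_\epsilon v|^2\lesssim\epsilon^{d+1}\|v\|_{L_2}^2.\tag{A.3}$$

Fix $\chi_0\in C_c^\infty(B(0,2))$ equal to one on the closed unit ball.

**Lemma A.2.** *Let $\epsilon\le1$. For $P\in\Pi_s$,*
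$$\int_{Q_0}|W_\epsilon(\chi_0P)|\lesssim\epsilon^{R+1}\|P\|_{L_2(B(0,2))}.$$
*For $\phi=\phi_{\xi,t}$ with $|t|\le2$,*
$$\int_{Q_0}|W_\epsilon(\chi_0\phi)|\lesssim\epsilon^{d+s+1}.$$
*For $D\ge1$, removing a set of measure $O((D\epsilon)^d)$ improves the last bound by the factor $(D^{-1}+\epsilon)^{R-d-s}$.*

*Proof.* For a polynomial, integrate by parts $R$ times in $x_d$. The same argument applies to $\phi$ if the slab $|\ell_H|\le\epsilon$ misses the hyperplane $\xi\cdot x=t$ inside $B(0,2)$.

Let $N_D$ consist of the remaining $H$ that make an angle at most $D\epsilon$ with this hyperplane. Its measure is $O((D\epsilon)^d)$. For $H\in N_D$, we have $|\phi|\lesssim(D\epsilon)^s$ on the part of the slab inside $B(0,2)$. In particular, $|W_\epsilon(\chi_0\phi)|\lesssim\epsilon^{s+1}$ on $N_1$.

For $H\in N_{2D}\setminus N_D$, there is a vector $b\perp\xi$ with $b\cdot\nabla\ell_H=1$ and $|b|\lesssim(D\epsilon)^{-1}$. Since $\phi$ is constant along $b$, integrating by parts $R$ times along $b$ gives $|W_\epsilon(\chi_0\phi)|\lesssim\epsilon^{s+1}D^{s-R}$. Summation over dyadic $D$ completes the proof. ∎

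### B An Incidence Estimate for Thin Slabs

Fix a small $\eta>0$, put $D=h^{-\eta}$, and assume that $h$ is small in terms of $\eta$. We write $A\lessapprox B$ for $A\le C_\eta h^{-C\eta}B$, with $C$ independent of $\eta$. Throughout this appendix, $h^{C_1}\le\epsilon\le h$ for a fixed $C_1$, and $\sigma=h/\epsilon$.

**Proposition B.1.** *Let $\|a\|_2\le1$ and $\tau\ge h^{C_1}$. Suppose that $|W_\epsilon a|>\tau$ somewhere on $Q_0\times\mathbb R$. Then there is an integer $0\le k\le d-1$ such that $\tau\lessapprox h^{-k/2}$ and*
$$\frac1\epsilon\int_{Q_0}|W_\epsilon a|^2\mathbf 1_{\{|W_\epsilon a|>\tau\}}\lessapprox\sigma^{1-d}+\max\{1,\ \sigma\tau h^{(d-2)/2},\ \sigma\tau^2h^k\}^{-\kappa_k},$$
*where $\kappa_k=\min\{k,\,2(d-1)/3\}$.*

We first show that a moment of the slab density cannot decrease much when the slabs are thickened.

**Lemma B.2.** *Let $1\le k\le d-1$, $(k+2)\epsilon\le\rho\le h$, and $r\ge C_2h^{1-k}$, where $C_2$ is a large constant. Let $Q'\subset[-3,3]^{d-1}$ contain the $\rho/h$-neighborhood of $Q$. Then, with $c_k=1/(2k+4)$,*
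$$\int_Q(n_\epsilon/\epsilon)^{k+1}\mathbf 1_{\{n_\epsilon\ge r\}}\lesssim\int_{Q'}(n_\rho/\rho)^{k+1}\mathbf 1_{\{n_\rho\ge c_kr\}}.$$

*Proof.* Call $\mathbf y=(y_0,\dots,y_k)\in Y^{k+1}$ *spread* if each $y_i'$ is at distance at least $h$ from the affine hull of the other $y_l'$. For such a tuple, let $L_0,\dots,L_k$ be the barycentric coordinates of the orthogonal projection onto the affine hull of $y_0',\dots,y_k'$. These are affine functions on $\mathbb R^{d-1}$ with $|\nabla L_i|\le1/h$.

Fix $H$ with slope in $Q$ and $n_\epsilon(H)\ge r$, and let $P$ be the set counted by $n_\epsilon(H)$. Call $\mathbf y\in P^{k+1}$ *good for $H$* if it is spread and at least $c_k\#P$ points $y\in P$ satisfy $\max_i|L_i(y')|\le1$. We claim that a fixed fraction of the tuples are good.

Choose $y_0,\dots,y_k,y$ independently and uniformly from $P$. With probability at least $1/(k+2)$, the simplex with vertices $y_0',\dots,y_k'$ has maximal volume among the $k+2$ simplices obtained by omitting one point. Hence a fraction at least $c_k$ of the tuples have this property for a fraction at least $c_k$ of the points $y$. For a spread tuple, the property implies $|L_i(y')|\le1$, by Cramer's rule and because projection does not increase volume. Finally, only $O(h^{1-k})$ points of $P$ project to within $h$ of any given $(k-1)$-flat. For large $C_2$, the fraction of tuples that are not spread is thus at most $c_k/2$. This proves the claim.

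Let $E_{\mathbf y}$ be the set of $H$ for which $\mathbf y$ is good. By the claim, the left side of the lemma is $O(\epsilon^{-k-1}\sum_{\mathbf y}|E_{\mathbf y}|)$. Identify $H$ with the affine function $\zeta\cdot x'+t$, and put
$$E'_{\mathbf y}=E_{\mathbf y}+\Big\{\sum_ic_iL_i:|c_i|\le\rho/(k+2)\Big\}.$$
Two elements of $E_{\mathbf y}$ that differ by $\sum c_iL_i$ have $|c_i|\le2\epsilon$. Fubini's theorem along the span of the $L_i$ therefore gives $|E_{\mathbf y}|\lesssim(\epsilon/\rho)^{k+1}|E'_{\mathbf y}|$.

Every $H'\in E'_{\mathbf y}$ has slope in $Q'$, satisfies $n_\rho(H')\ge c_kr$, and has $\mathbf y$ in its $\rho$-slab. A given $H'$ thus lies in at most $n_\rho(H')^{k+1}$ of the sets $E'_{\mathbf y}$. Summing over $\mathbf y$ proves the lemma. ∎

**Lemma B.3.** *Let $Q\subset Q_0$ be a cube of side $\alpha\le1$. Suppose that $n_h\le B$ for all slopes in $2Q$, and put $\Lambda=B/(\alpha h)$. If $1\le k\le d-1$ and $r\ge D\max\{h^{1-k},\Lambda\epsilon\}$, then*
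$$\int_Qn_\epsilon^2\,\mathbf 1_{\{n_\epsilon\ge r\}}\lessapprox\epsilon\,\alpha^{d-1}\#Y\,(\Lambda\epsilon/r)^k.$$

*Proof.* We may assume $r\le B$, so that $\epsilon\le\alpha h/D$. Let $\rho_m=D^m\epsilon$ for $0\le m\le M$, where $M=O(1/\eta)$ is the last index with $\rho_M\le\alpha h/D$. Let $Q^{(m)}\subset2Q$ be the neighborhood of $Q$ of radius $\sum_{1\le i\le m}\rho_i/h$. Define
$$T_m=\max\{c_k^mr,\ C_0\Lambda\rho_m\},\qquad\Sigma_m=\int_{Q^{(m)}}(n_{\rho_m}/\rho_m)^{k+1}\mathbf 1_{\{n_{\rho_m}\ge T_m\}},$$
and put $\mathcal E=\alpha^{d-1}\#Y\,\Lambda^k/r$. Note that $T_0=r$.

Let $m<M$. By Lemma B.2, the part of $\Sigma_m$ where $n_{\rho_m}\ge T_{m+1}/c_k$ is $O(\Sigma_{m+1})$. The remaining part is empty unless $T_{m+1}=C_0\Lambda\rho_{m+1}$. In that case $1/\rho_m\lessapprox\Lambda/r$, and $n_{\rho_m}/\rho_m\lessapprox\Lambda$ on this part. Lemma A.1(ii) bounds its contribution by $\lessapprox\Lambda^{k-1}\alpha^{d-1}\#Y/\rho_m\lessapprox\mathcal E$.

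At the last step, $n_{\rho_M}/\rho_M\le B/\rho_M\le D^2\Lambda$ and $1/\rho_M\le D^2\Lambda/r$. The same estimate gives $\Sigma_M\lessapprox\mathcal E$. Hence $\Sigma_0\lessapprox\mathcal E$. The integral in the lemma is at most $r^{1-k}\epsilon^{k+1}\Sigma_0$. ∎

*Proof of Proposition B.1.* A slab $|\ell_H|\le h$ contains $O(h^{1-d})$ points of $X$. By the Cauchy–Schwarz inequality,
$$|W_\epsilon a|\lesssim h^{-(d-1)/2},\tag{B.1}$$
so the value $k=d-1$ always satisfies $\tau\lessapprox h^{-k/2}$.

Coefficients with $|a_x|\le c\tau h^d$ contribute at most $\tau/2$ to $W_\epsilon a$. Divide the others into $O(\log(1/h))$ classes $Y=\{x:A/2<|a_x|\le A\}$. Each class has $\#Y\le4A^{-2}$.

*Decomposition by direction.* Exhaust a class $Y$ greedily. At each step, remove a slab $|\ell_H|\le h$ with slope in $[-3,3]^{d-1}$ that contains as many remaining points as possible. Let $\zeta_y$ be the slope of the slab that removes $y$.

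Let $\alpha_0\in[1/\sigma,2/\sigma)$ be dyadic. For a dyadic cube $Q\subset Q_0$ of side $\alpha\in[\alpha_0,1]$ with parent $Q^+$, put
$$Y_Q=\{y\in Y:\zeta_y\in3Q^+\setminus3Q\},$$
where $3Q^+$ means $\mathbb R^{d-1}$ if $\alpha=1$. For $\alpha=\alpha_0$, also put $Y_Q^0=\{y\in Y:\zeta_y\in3Q\}$. For each slope $\zeta$, the sets attached to the cubes containing $\zeta$ partition $Y$. At each scale, a point belongs to $O(1)$ of these sets.

Apart from the small coefficients, $W_\epsilon a$ is now a sum of $L=O(\log^2(1/h))$ terms. Where $|W_\epsilon a|>\tau$, the largest term has modulus at least $|W_\epsilon a|/(2L)$. It therefore suffices to bound each term on the set where its modulus exceeds $\tau/(2L)$. By Lemma A.1(i), the sets $Y_Q^0$ contribute $O(\epsilon\sigma^{1-d})$ to the squared integral.

*Density of $Y_Q$.* Consider an $h$-slab with slope in $2Q$. A removed slab with slope outside $3Q$ shares $O(h^{2-d}/\alpha)$ points with it. After $J$ removals, it contains at most $\#Y/(J+1)$ remaining points. Optimizing $J$ shows that it contains at most
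$$B=\min\{\#Y,\ C(\#Y\,h^{2-d}/\alpha)^{1/2}\}$$
points of $Y_Q$.

*Estimate for $Y_Q$.* If the term attached to $Y_Q$ exceeds $\tau/(2L)$ in modulus, the $\epsilon$-slab contains at least $r=\tau/(2LA)$ points of $Y_Q$. Let $k\ge0$ be the least integer with $r\le Dh^{-k}$. If such a slab exists, then $k\le d-1$ and $r\le4A^{-2}$. It follows that
$$\tau\lessapprox r^{1/2}\lessapprox h^{-k/2},\qquad A^{-1}\lessapprox h^{-k}/\tau.$$
Put $\Lambda=B/(\alpha h)$. The two bounds defining $B$ give
$$\frac{\Lambda\epsilon}r\lessapprox\frac{AB}{\alpha\sigma\tau}\lessapprox\frac{\alpha^{-3/2}}{M_*},\qquad M_*:=\max\{\sigma\tau h^{(d-2)/2},\ \sigma\tau^2h^k\}.$$
Use Lemma B.3 if $k\ge1$ and $r\ge D\Lambda\epsilon$, and Lemma A.1(i) otherwise. In both cases, the squared integral of the term over the set in question is
$$\lessapprox\epsilon A^2\#Y_Q\,\alpha^{d-1}\min\{1,\alpha^{-3/2}/M_*\}^k\le\epsilon A^2\#Y_Q\max\{1,M_*\}^{-\kappa_k}.$$
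At each scale, $\sum_QA^2\#Y_Q\lesssim1$. Summing the terms and retaining the value of $k$ that gives the largest bound completes the proof. ∎

### C Proof of Theorem 3.1

#### C.1 A local inequality

Put $\Gamma=2(\beta_+-\beta_0)$. The parameter $p$ below will record the distance to the boundary.

**Lemma C.1.** *Let $0\le p\le1$ and $v=p(d-2)$. Let $a$ be as in Appendix A, with $\|a\|_2\le1$. Suppose that $u=P+\int\phi_{\xi,t}\,d\mu$ on $B(0,2)$, where $P\in\Pi_s$ and $\mu$ is supported in $|t|\le2$. Then*
$$|a(u)|\lesssim h^{-(d+(1+p)\Gamma+p)/2-C\eta}\|u\|_{L_2(B(0,2))}+h^{s+(1+v)/2+\eta}\|\mu\|.$$
*If $\mu$ consists of $O(h^{-(1+p)\nu})$ point masses, the same bound holds with $\Gamma$ replaced by $\nu+d/(2s)$.*

*Proof.* Write $\|u\|_2$ for the norm on $B(0,2)$, and note that $\|P\|_2\lesssim\|u\|_2+\|\mu\|$. Apply (A.2) to $\chi_0u$.

For $h\le\epsilon\le1$, Lemma A.1(i) and (A.3) give $I_\epsilon\lesssim h^{-d/2}\|u\|_2$. For $\epsilon>1$, the trivial bound $\int_{Q_0}|W_\epsilon a|^2\lesssim\epsilon h^{-d}$ gives $I_\epsilon\lesssim(\epsilon h)^{-d/2}\|u\|_2$. Both ranges are acceptable.

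For $\epsilon<h$, write $\sigma=h/\epsilon=h^{-z}$ and choose $\tau=h^{(1+v)/2+2\eta}\sigma^s$. By Lemma A.2 and (B.1), the set where $|W_\epsilon a|\le\tau$ contributes to $I_\epsilon$ at most a constant times
$$\min\{h^{s+(1+v)/2+2\eta},\ \epsilon^sh^{-(d-1)/2}\}\,(\|\mu\|+\|u\|_2).$$
Its integral against $d\epsilon/\epsilon$ is acceptable.

By (B.1), the complementary set is empty unless $z\le(d+v)/(2s)+O(\eta)$. In that range, (A.3) and Proposition B.1 bound its contribution by $\lessapprox h^{-(d+\max\{z,e\})/2}\|u\|_2$. Here, up to errors $O(\eta)$,
$$e=dz-\kappa_k\max\Big\{0,\ (s+1)z-\frac{d-1+v}2,\ (2s+1)z-(k+1+v)\Big\},\qquad z\le\frac{k+1+v}{2s}.$$
Since $\Gamma\ge d/(2s)$, we have $z\le(1+p)\Gamma$. It remains to check that $e\le(1+p)\Gamma+p$.

*Case 1: $\kappa_k\ge d/(s+1)$.* The second entry of the maximum gives
$$e\le\frac{d(d-1+v)}{2(s+1)}\le(1+p)\Gamma.$$

*Case 2: $\kappa_k=k$ and $k(s+1)\le d-1$.* Retain the first and third entries. The resulting function of $z$ is largest at its breakpoint or at the right endpoint, so
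$$e\le(k+1+v)\max\Big\{\frac d{2s+1},\frac{d-k}{2s}\Big\}.$$
This bound is affine in $p$, so it is enough to check $p=0$ and $p=1$.

For $p=1$, we have $k+d-1\le(d-1)(s+2)/(s+1)$ and $(k+d-1)(d-k)\le d(d-1)$. Both products are therefore at most $d(d-1)/(s+1)\le2\Gamma$.

For $p=0$, the second product is at most $2\gamma\le\Gamma$. The first is the larger only if $k(2s+1)>d$, which forces $ks\ge2$. Then $2(k+1)\le k(2s+1)$, and the first product is at most $kd/2\le d(d-1)/(2(s+1))\le\Gamma$.

*Case 3: $\kappa_k=2(d-1)/3<\min\{k,d/(s+1)\}$.* This requires $s=1$, $d\in\{2,3\}$ and $k=d-1$. The bound from the second entry increases with $z$, so we evaluate it at $z=(d+v)/2$. For $d=2$ it equals $1=\Gamma$. For $d=3$ it equals $(11+5p)/6$, whereas $\Gamma=2$. This proves the first assertion.

For the second assertion, only the range $0<z\le(d+v)/(2s)+O(\eta)$ needs a new argument. Let $N$ be the union of the sets in Lemma A.2 over the point masses of $\mu$, with $D=h^{-\eta}$. Then $|N|\lessapprox h^{-(1+p)\nu}\epsilon^d$. By (B.1), (A.3) and the Cauchy–Schwarz inequality, $N$ contributes $\lessapprox h^{-(d+(1+p)\nu+z)/2}\|u\|_2$ to $I_\epsilon$. Its complement contributes $O(h^{\eta(R-d-s)-d})(\|\mu\|+\|u\|_2)$, which is acceptable for large $R$. Finally, $(d+v)/(2s)\le(1+p)d/(2s)$. ∎

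#### C.2 The weighted inequality

**Proposition C.2.** *Let $\beta>\beta_+$. There is $c>0$ with the following property. If $h$ is small, $\lambda$ is supported on an $h$-separated subset of $\{|x|\le1-h\}$, $\|\lambda\|_*\le1$, and $u=\int\psi_{\xi,t}\,d\mu$, then*
$$|\lambda(u)|\lesssim h^{-\beta}\|u\|_{L_2(\mathbb B)}+h^c\|\mu\|.$$
*If $\mu$ consists of $O(h^{-\nu})$ point masses, the same holds for $\beta>\nu/2+\beta_{\rm r}$.*

*Proof.* *Step 1: a cover by ellipsoids.* For $z\in\mathbb B$, put $\delta_z=1-|z|$ and use coordinates in which $z=|z|e_d$. Define
$$T_zy=z+c_0(\sqrt{\delta_z}\,y',\delta_zy_d),\qquad E_z=T_zB(0,1),$$
where $c_0$ is a small constant. On $2E_z$ we have $1-|x|\asymp\delta_z$. If $2E_z$ meets $2E_{\tilde z}$, then $\delta_z\asymp\delta_{\tilde z}$ and $|z-\tilde z|\lesssim\sqrt{\delta_z}$, so each ellipsoid lies in a fixed dilate of the other. The Vitali argument thus gives a cover of $\{|x|\le1-h\}$ by ellipsoids $E=E_z$, centered in that set, whose doubles have bounded overlap.

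Assign each node to one ellipsoid containing it, and write $\lambda=\sum_E\lambda_E$. Fix a dyadic $\delta\in[h,1]$, and consider the ellipsoids with $\delta/2<\delta_z\le\delta$. Each has volume $\asymp\delta^{(d+1)/2}$. For $\delta'\gtrsim\delta$, a ball of radius $O(\sqrt{\delta'})$ meets $O((\delta'/\delta)^{(d-1)/2})$ of their doubles.

After applying $T_z^{-1}$, all nodes are $\tilde h$-separated, where $\tilde h=h/\sqrt\delta\le\sqrt h$. Define $p\in[0,1]$ by $\delta=\tilde h^{2p}$. Then $h=\tilde h^{1+p}$.

*Step 2: the coefficients.* We claim that
$$\|\lambda_E\|_2\lesssim\delta^{(d-2s)/4}\,\tilde h^{-s-1/2-\eta/2}.\tag{C.1}$$
Work in the coordinates $y=T_z^{-1}x$. For $\zeta\in Q_0$ and $|t|\le2d+3$, the function $(y_d-\zeta\cdot y'-t)_+^s$ is $O(\delta^{-s})$ times an atom $\phi_{\xi,t'}(x)$ with $1-t'\lesssim\delta$. Its $\mathcal V$-norm is therefore $O(\delta^{(d-2s)/4})$.

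Put $r=\tilde h^{1+\eta/(2s+1)}$, and let $\lambda_i$ be the coefficients of $\lambda_E$ at its nodes $y_i$. Consider
$$F(y)=\sum_i\lambda_iK\Big(\frac{y-y_i}r\Big)=\int\chi(\zeta)F_\zeta(y_d-\zeta\cdot y')\,d\zeta,$$
where $F_\zeta(t)=\sum_i\lambda_i\Psi((t-y_{i,d}+\zeta\cdot y_i')/r)$. Each $F_\zeta$ is supported in $|t|\le2d+3$. Lemma A.1(i), with $\Psi^{(s+1)}$ in place of $\varphi$, gives
$$\int_{Q_0}|F_\zeta^{(s+1)}|^2\lesssim r^{-2s-1}\|\lambda_E\|_2^2.$$
Taylor's formula and the Cauchy–Schwarz inequality now yield
$$|\lambda(F)|\le\|F\|_{\mathcal V}\lesssim\delta^{(d-2s)/4}r^{-s-1/2}\|\lambda_E\|_2.$$
On the other hand, the decay of $K$ gives
$$\lambda(F)=K(0)\|\lambda_E\|_2^2+O\big((r/\tilde h)^R\|\lambda\|\,\|\lambda_E\|\big).$$
By (2.1), the last term is $O(h^d\|\lambda_E\|_2)$ for large $R$. This proves (C.1).

*Step 3: the local variation.* On $B(0,2)$, write $u\circ T_z=P_E+\int\phi\,d\mu_E$. The polynomial $P_E$ collects the atoms whose hyperplanes miss $2E$.

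Suppose that the hyperplane $\xi\cdot x=t$ meets $2E$, and put $\delta'=1-|t|$. Then $\delta'\gtrsim\delta$ and $|z-t\xi|\lesssim\sqrt{\delta'}$. The component of $\xi$ perpendicular to $z$ is $O(\sqrt{\delta'})$, so the width of $E$ in direction $\xi$ is $O(\sqrt{\delta\delta'})$. The atom $\psi_{\xi,t}$ thus becomes a multiple of an unnormalized atom, with coefficient $O((\delta\delta')^{s/2}\delta'^{-(d+2s)/4})$. Counting the ellipsoids as in Step 1 gives
$$\sum_E\|\mu_E\|\lesssim\delta^{(s-d+1)/2}\sup_{\delta'\le1}\delta'^{(d-2)/4}\,\|\mu\|\le\delta^{(s-d+1)/2}\|\mu\|.\tag{C.2}$$
Bounded overlap and the Cauchy–Schwarz inequality also give
$$\sum_E\|u\circ T_z\|_{L_2(B(0,2))}\lesssim\delta^{-d/2}\|u\|_{L_2(\mathbb B)}.\tag{C.3}$$

*Step 4: summation.* Apply Lemma C.1 at separation $\tilde h$ to each normalized $\lambda_E$. Since $\tilde h^{v/2}=\delta^{(d-2)/4}$, the powers of $\delta$ from (C.1) and (C.2) cancel in the second term. Using (C.3) in the first term, we obtain
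$$\sum_E|\lambda_E(u)|\lesssim\tilde h^{-(1+p)(\beta_0+\Gamma/2)-C\eta}\|u\|_{L_2(\mathbb B)}+\tilde h^{\eta/2}\|\mu\|\le h^{-\beta_+-C\eta}\|u\|_{L_2(\mathbb B)}+h^{\eta/4}\|\mu\|.$$
Sum over the $O(\log(1/h))$ values of $\delta$ and take $\eta$ small. The second assertion follows in the same way with $\Gamma=\nu+d/(2s)$. ∎

*Proof of Theorem 3.1.* Choose $\beta'<\beta$ above the relevant exponent. Let $\lambda$ be supported on $X_{j+1}$, with $\|\lambda\|_*\le1$ and $\lambda(g_{j+1})=m_{j+1}$. For large $j$, apply Proposition C.2 to $g_{j+1}-g_j$ with $h=\kappa h_{j+1}$. This gives
$$\frac{\|g_{j+1}\|_{\mathcal V}}{1+b_{j+1}}\le\lambda(g_{j+1})\le\|g_j\|_{\mathcal V}+Ch_j^{\beta-\beta'}+Ch_j^c\big(\|g_j\|_{\mathcal V}+\|g_{j+1}\|_{\mathcal V}\big).$$
The sequences $b_j$, $h_j^c$ and $h_j^{\beta-\beta'}$ are summable, so the norms $\|g_j\|_{\mathcal V}$ are bounded. Since $g_j\to f$ in $L_2(\mathbb B)$, we conclude that $f\in\mathcal V$. ∎

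### D Proof of Theorem 3.2

#### D.1 Moving a certificate to separated nodes

**Lemma D.1.** *Let $n,L\ge1$ and $0<\Delta<1/2$, and let $Z$ be a $\Delta$-separated subset of the unit ball of $\mathbb R^n$. Let $q=\sum_{z\in Z}q_z$, where $q_z$ is a signed measure on $B(z,\Delta/10)$ with $\|q_z\|\le m$. Then there are finitely supported signed measures $\pi_1,\dots,\pi_L$ with the following properties. Their supports are disjoint, and the union of the supports is $c\Delta/L$-separated and lies within $\Delta/2$ of $Z$. Each $\pi_l$ agrees with $q$ on $\Pi_s$ and satisfies*
$$\sup_{|\xi|=1,\ t\in\mathbb R}|(\pi_l-q)(\phi_{\xi,t})|\lesssim Lm\,\Delta^{s-(n-1)/2}\sqrt{\log(L/\Delta)}.$$

*Proof.* Take $L$ small translates $Y_l$ of a fixed unisolvent set for $\Pi_s$. Choose them disjoint, inside $\{1/5<|x|<1/3\}$, and with $c/L$-separated union. Let $I_{z,l}$ denote polynomial interpolation at $z+\Delta Y_l$.

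Independently for each $z$ with $q_z\ne0$, choose a point $x_z$ with law $|q_z|/\|q_z\|$ and an independent uniform label $l_z\in\{1,\dots,L\}$. Let $\varsigma_z$ be the sign of $q_z$ at $x_z$. Define
$$\pi_l(g)=\sum_z\Big[q_z(I_{z,l}g)+L\,\mathbf 1_{\{l_z=l\}}\,\varsigma_z\|q_z\|\,(g-I_{z,l}g)(x_z)\Big].$$
The support and moment properties hold for every outcome, and $\mathbb E\,\pi_l(g)=q(g)$.

For $g=\phi_{\xi,t}$, each random term is $O(Lm\Delta^s)$. It vanishes unless the hyperplane passes within $\Delta$ of $z$, which happens for $O(\Delta^{1-n})$ points $z$. The error is zero for $|t|>2$, and otherwise is Lipschitz in $(\xi,t)$ with constant $O(Lm\Delta^{-n})$. Hoeffding's inequality and a union bound over $l$ and a $\Delta^{n+s}$-net of parameters give the estimate. ∎

Write $x=(x',y)\in\mathbb R^n\times\mathbb R^k$ with $n=d-k\ge1$, and let $\xi'$ be the first $n$ coordinates of $\xi$.

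**Corollary D.2.** *There is a constant $C_3=C_3(d,s)$ with the following property. For small $c>0$ and then small $h$, put*
$$\rho=h^c,\qquad\epsilon^s=\rho^{-C_3}h^{(n+2s+1)/2}.\tag{D.1}$$
*Let $\lambda_0=\sum_{l\le L}c_l\delta_{y_l}$ on $\mathbb R^k$ satisfy $L\lesssim\rho^{-d}$ and $\|\lambda_0\|\lesssim\epsilon^{-s}$. Then there is an even probability measure $\pi$ on $B(0,2\rho)\subset\mathbb R^n$ with density $O(\rho^{-n})$, and there are discrete signed measures $\pi_l$ on that ball which agree with $\pi$ on $\Pi_s$, such that*
$$\lambda=\sum_lc_l\,\pi_l\otimes\delta_{y_l}$$
*has $h$-separated support and satisfies*
$$|(\lambda-\pi\otimes\lambda_0)(\phi_{\xi,t})|\le\rho^2|\xi'|^s.\tag{D.2}$$

*Proof.* Let $\Delta=CLh$ and $Z=\Delta\mathbb Z^n\cap B(0,\rho)$. Take $\pi$ uniform on the balls $B(z,\Delta/10)$, and apply Lemma D.1 with $m\asymp(\Delta/\rho)^n$. By homogeneity, the left side of (D.2) is at most $\rho^{-C}h^{(n+2s+1)/2}\|\lambda_0\|\,|\xi'|^s$. Choose $C_3=C+3$. ∎

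For small $c$, (D.1) gives $\epsilon\le h^{1+1/(2s)}$. The next lemma completes the supports of certificates to a regular sequence.

**Lemma D.3.** *Let $r_1$ be small and $r_{i+1}\le r_i/10$. Suppose that $G_i\subset\mathbb R^d$ meets every closed ball of radius $r_{i+1}$, and that $S_i\subset G_i\cap B(0,3/4)$ is $r_i/2$-separated. Put $\delta_j=10r_18^{1-j}$, and define $i=i(j)$ by $10r_{i+1}<\delta_j\le10r_i$. Then there is a regular sequence with $S_i\subset X_j\subset G_i$ and $\delta_j\le h_j\le3\delta_j$.*

*Proof.* Starting from $S_i$, add points of $G_i\cap B(0,1-\delta_j)$ at distance at least $\delta_j$ from all earlier points, until no more can be added. The resulting set is $\delta_j/20$-separated. Maximality and the density of $G_i$ give $h_j\le3\delta_j$, and the boundary margin gives $h_j\ge\delta_j$. ∎

#### D.2 The ridge counterexample

*Proof of Theorem 3.2.* Take $k=1$, a small $r_1$, and $r_{i+1}=r_i^2$. Let $\rho_i$ and $\epsilon_i$ be given by (D.1) with $h=r_i$. Define
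$$u_i(x)=\sum_{l=0}^{s+1}(-1)^l\binom{s+1}l\big(x_d-(l+1)\epsilon_i\big)_+^s,\qquad f_i=\sum_{i'\le i}u_{i'},\qquad f=\sum_iu_i.$$
Each $u_i$ is a B-spline in $x_d$, supported in $[\epsilon_i,(s+2)\epsilon_i]$ and of height $O(\epsilon_i^s)$. Thus $f$ is bounded and continuous. For small $c$,
$$\|f-f_i\|_{L_2(\mathbb B)}\lesssim\epsilon_{i+1}^{s+1/2}=r_{i+1}^{\beta_{\rm r}-O(c)}\le r_{i+1}^\beta.\tag{D.3}$$

*A certificate in one variable.* Let $T$ be the set of the $(s+2)i$ knots of $f_i$. For a knot $a$ of $u_{i'}$, we choose a spline $\Phi_a$ of degree $s$ with $O(1)$ simple knots. It is supported in $|t-a|\le\epsilon_{i'}/3$ and satisfies $0\le\Phi_a\le w$ there, with $\Phi_a=w$ exactly at $a$.

For $s=1$, take $\Phi_a(t)=w(a)(1-3|t-a|/\epsilon_{i'})_+$. On its support,
$$\Phi_a(t)\le w(t)-|t-a|.\tag{D.4}$$
For $s\ge2$, the weight $w$ is strictly convex. Let $w_a$ be its tangent line at $a$, let $B_s$ be the centered cardinal B-spline of degree $s$, and put $\theta=\epsilon_{i'}/(6s+6)$. Take
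$$\Phi_a(t)=\sum_{|m|\le s}w_a(a+m\theta)\,B_s\Big(\frac{t-a}\theta-m\Big).$$
The B-splines are nonnegative and reproduce affine functions. Hence $\Phi_a\le w_a$ on the support of $\Phi_a$, with equality at $a$.

The supports of the $\Phi_a$ are disjoint and lie in $(0,\infty)$. Let $\Phi=\sum_{a\in T}\pm\Phi_a$, with the signs of the coefficients of $f_i$, and put $\lambda_0=(-1)^{s+1}\Phi^{(s+1)}/s!$. This measure has $O(i)$ point masses and variation $O(\epsilon_i^{-s})$. It annihilates $\Pi_s$ and satisfies $\lambda_0((\cdot-t)_+^s)=\Phi(t)$.

*The certificate on separated nodes.* Apply Corollary D.2 with $h=r_i$ to obtain $\lambda$, and write $\rho=\rho_i$. The measure $\lambda$ annihilates $\Pi_s$. It is supported in a ball $B(0,t_0)$, where $t_0$ is small when $r_1$ is small. Hence $\lambda(\phi_{\xi,t})=0$ for $|t|>t_0$, and we may assume $|t|\le t_0$.

For $\xi_d\ne0$, we have
$$|\lambda_0((\xi_dy-z)_+^s)|=|\xi_d|^s|\Phi(z/\xi_d)|\le|\xi_d|^sw(z).$$
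Indeed, $\Phi(z/\xi_d)\ne0$ forces $z/\xi_d\ge z$, and $w$ is decreasing. The left side vanishes when $\xi_d=0$. We use this bound with $z=t-\xi'\cdot x'$. Since $\pi$ is even,
$$\int w(t-\xi'\cdot x')\,d\pi(x')\le w(t)+C\rho^2|\xi'|^2.$$
If $s\ge2$ and $\xi'\ne0$, then (D.2) gives
$$|\lambda(\phi_{\xi,t})|\le(1-|\xi'|^2)\big(w(t)+C\rho^2|\xi'|^2\big)+\rho^2|\xi'|^2<w(t).$$
If $s=1$, then (D.4) improves the pointwise bound to $w(z)-\operatorname{dist}(z,\xi_dT)$ for the small values of $z$ that occur. Under $\pi$, the variable $z$ has density $O(1/(\rho|\xi'|))$. Its mean distance to the $O(i)$ points of $\xi_dT$ is therefore at least $c'\rho|\xi'|/i$. Since $i\rho_i$ is uniformly small, for $\xi'\ne0$ we again obtain
$$|\lambda(\phi_{\xi,t})|\le w(t)+C\rho^2|\xi'|-c'\rho|\xi'|/i<w(t).$$
Finally, $\lambda(\phi_{e_d,t})=\Phi(t)$ and $|\lambda(\phi_{-e_d,t})|=|\Phi(-t)|<w(t)$.

Thus $\|\lambda\|_*=1$, and $|\lambda(\psi_{\xi,t})|=1$ only for $\xi=e_d$ and $t\in T$. At those parameters, the signs agree with the coefficients of $f_i$. It follows that $\lambda(f_i)$ equals the weighted cost of the displayed representation of $f_i$. Hence $f_i$ is a minimal interpolant on every node set containing $S_i:=\operatorname{supp}\lambda$, and $\|f_i\|_{\mathcal V}\ge i$.

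An optimal representing measure of any other minimal interpolant must also be carried by $\{e_d\}\times T$. The difference from $f_i$ is then of the form $\sum_{a\in T}c_a(x_d-a)_+^s$ and vanishes on $S_i$. For each $a\in T$, the set $S_i$ contains a node whose height is the right endpoint of the support of $\Phi_a$. These nodes give a triangular system, so all $c_a$ vanish. The minimal interpolant is therefore unique.

*The node sequence.* Apply Lemma D.3 with $G_i=\{x:x_d\notin[0,(s+2)\epsilon_{i+1}]\}$. On $G_i$ we have $f=f_i$, so $g_j=f_{i(j)}$. By (D.3), $e_j=O(h_j^\beta)$. Also $i(j)=O(\log(j+1))$ and $m_j\to\infty$, so $f\notin\mathcal V$. ∎

**Remark D.4.** If separation between nodes is not required, take $\lambda=\delta_0\otimes\lambda_0$ and $\epsilon_i=r_i^A$ with $A$ arbitrarily large. Then $|\lambda(\phi_{\xi,t})|\le|\xi_d|^sw(t)$, and the same proof gives a counterexample for every $\beta$. The geometric scales and the boundary margin are retained.

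### E Proof of Theorem 3.3

#### E.1 Reduction to one scale

Call $\beta_1$ *attainable* if, for every $A>0$, there is $c>0$ with the following property. For all small $h$, there are $u\in\mathcal V$, a measure $\lambda$ on an $h$-separated subset of $B(0,1/2)$, and a set $Z\subset\mathbb R^d$ such that:

1. $\|u\|_{\mathcal V}\le1$, $\|\lambda\|_*\le1$, and $\lambda(u)\ge1-O(h^c)$;
2. $\|u\|_{L_2(\mathbb B)}\le h^{\beta_1}$, $|u|\le h$ on $\mathbb B$, and $|u|\le h^A$ on $\mathbb B\setminus Z$;
3. every closed ball of radius $h$ contains a closed ball of radius $h/4$ disjoint from $Z$.

**Lemma E.1.** *If $\beta_1$ is attainable, the conclusion of Theorem 3.3 holds for every $0<\beta<\beta_1$.*

*Proof.* Put $A=\beta+d+s+3$ and $b=\min\{\beta_1-\beta,1/2\}$. Take $r_1$ small and $r_{i+1}=r_i^A$. Let $(u_i,\lambda_i,Z_i)$ be the objects above at scale $r_i$, and set
$$f_i=\sum_{l\le i}r_l^{-b}u_l,\qquad f=\lim_{i\to\infty} f_i.$$
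The convergence is uniform, and $\|f-f_i\|_{L_2(\mathbb B)}\lesssim r_{i+1}^\beta$.

By property 3 and a nested sequence of closed balls, $G_i=\mathbb R^d\setminus\bigcup_{l>i}Z_l$ meets every closed ball of radius $r_{i+1}$. Move each node of $\lambda_i$ into $G_i$ by a distance at most $r_{i+1}$, and call the new measure $\tilde\lambda_i$. The normalized atoms are uniformly Lipschitz on $B(0,3/4)$, so (2.1) gives $\|\tilde\lambda_i-\lambda_i\|_*\lesssim r_i$. Apply Lemma D.3 with $S_i=\operatorname{supp}\tilde\lambda_i$.

Let $i=i(j)$. On $X_j\subset G_i$ we have $|f-f_i|\lesssim h_j^{A-1}$. By Section 2.3, these values have an interpolant $v_j$ with $\|v_j\|_{\mathcal V}\lesssim h_j^{\beta+1}$. Then $g_j=f_i+v_j$ interpolates $f$, and $e_j=O(h_j^\beta)$.

Moreover, $\|g_j-r_i^{-b}u_i\|_{\mathcal V}\lesssim r_i^{-b/A}$. Testing with $\tilde\lambda_i$ gives, for $c'=\min\{c,b/2\}$,
$$r_i^{-b}\big(1-O(r_i^{c'})\big)\le m_j\le\|g_j\|_{\mathcal V}\le r_i^{-b}\big(1+O(r_i^{c'})\big).$$
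Since $r_i^A=r_{i+1}\le h_j$, the relative gaps are $O(h_j^{c'/A})$. Finally, $m_j\to\infty$, so $f\notin\mathcal V$. ∎

#### E.2 Nodes near a flat

**Lemma E.2.** *For $1\le k\le d-1$, every $\beta_1<\beta_0+k(d-k+1)/(4s)$ is attainable.*

*Proof.* Let $U=\sum_ic_i(\cdot-t_i)_+^s$ be a central difference of large even order $R$ of the centered B-spline of degree $s$. It is even and compactly supported, and it has $R$ vanishing moments. On $\mathbb R^k$, put
$$u_0(y)=\int_{\mathbb S^{k-1}}U(\xi\cdot y)\,d\xi,$$
where $d\xi$ is the uniform probability measure. If $k=1$, then $u_0=U$. If $k\ge2$ and $|y|$ is large, then $u_0(y)$ is a constant multiple of $|y|^{-1}\int U(t)(1-t^2/|y|^2)^{(k-3)/2}\,dt$. In both cases, $|u_0(y)|\lesssim(1+|y|)^{-R}$.

Choose $\Phi\in C_c^\infty(\mathbb R)$ of parity $(-1)^{s+1}$, with $|\Phi|\le1$ and $\Phi(t_i)=\operatorname{sgn}c_i$. This is possible because $U^{(s+1)}$ has that parity. The function $q_1=(-1)^{s+1}\Phi^{(s+1)}/s!$ is even. By the Paley–Wiener theorem, $\widehat q_0(\omega)=\widehat q_1(|\omega|)$ defines a function $q_0\in C_c^\infty(\mathbb R^k)$. All its one-dimensional marginals equal $q_1$. Hence $q_0$ annihilates $\Pi_s$, and $q_0((\xi\cdot y-t)_+^s)=\Phi(t)$ for $|\xi|=1$.

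Take $\rho$ and $\epsilon$ from (D.1). Compose $q_0$ with piecewise Lagrange interpolation of degree $s$ on cubes of side $\rho$. Dilate the resulting discrete measure by $\epsilon$ and multiply it by $\epsilon^{-s}$. We obtain a measure $\lambda_0$ with $O(\rho^{-k})$ point masses and variation $O(\epsilon^{-s})$. It annihilates $\Pi_s$ and satisfies
$$\lambda_0((\xi\cdot y-t)_+^s)=\Phi(t/\epsilon)+O(\rho).$$

Let $\lambda$ be given by Corollary D.2. Then $|\lambda(\phi_{\xi,t})|\le1+O(\rho)$ for all atoms, and $\lambda(\phi_{\xi,t})=0$ for $|t|>3\rho$. Thus $\|\lambda\|_*\le1+O(\rho)$. For $u(x',y)=\epsilon^su_0(y/\epsilon)$, we have
$$\|u\|_{\mathcal V}\le(1+O(\epsilon))\sum_i|c_i|,\qquad\lambda(u)=(1+O(\rho))\sum_i|c_i|.$$
Normalizing $u$ and $\lambda$ gives property 1. Next,
$$\|u\|_{L_2(\mathbb B)}\lesssim\epsilon^{s+k/2}=h^{\beta_0+k(d-k+1)/(4s)-O(c)}.$$
Take $Z=\{|y|<h/10\}$. Since $\epsilon\le h^{1+1/(2s)}$, properties 2 and 3 hold for small $c$ and large $R$. ∎

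#### E.3 Nodes near a lattice

**Lemma E.3.** *Every $\beta_1<\beta_0+(d-1)^2/(4(s+1))$ is attainable. If $d\le2s+1$, every $\beta_1<\beta_0+d(d-1)/(4(s+1))$ is attainable.*

*Proof.* Set
$$\rho=h^c,\qquad\Delta=\rho^{-3}h,\qquad\epsilon^{s+1}=\rho^{-C_4}h^{\beta_0}.$$
We first choose $C_4$ large in terms of $d$ and $s$, and then choose $c$ small. Thus $h/\epsilon=h^{-(d-1)/(2s+2)+O(c)}$. The notation $O(h^\infty)$ means $O(h^A)$ for every $A$.

*Step 1: frequencies with separated directions.* We choose a diagonal matrix $T$ with entries in $[\epsilon,\rho^2h]$, a vector $\omega_0$ with $10\|T^{-1}\|\le|\omega_0|\asymp1/\epsilon$, and a shift $\vartheta$. Put
$$\Omega=\Big\{\omega\in\frac{2\pi}\Delta(\mathbb Z^d+\vartheta):|T(\omega-\omega_0)|\le2\Big\},\qquad N=\frac{\Delta^d}{\det T}\asymp\#\Omega.$$
We require the directions $\xi_\omega=\omega/|\omega|$ to be distinct and $\epsilon/\rho^2$-separated.

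If $d\le2s+1$, take $T=\epsilon I$, $\omega_0=10e_d/\epsilon$, and $\vartheta$ uniform in $[0,1)^d$. Put $\sigma=\Delta/\epsilon$. Two frequencies that differ by $2\pi m/\Delta$ can violate the requirement only if $\Delta\omega/(2\pi)$ lies within $O(\sigma^2\epsilon\rho^{-2}/|m|)$ of the line $\mathbb Rm$. The expected number of such pairs is at most a constant times
$$\sum_{0<|m|\lesssim\sigma}\sigma\Big(\frac{\sigma^2\epsilon}{\rho^2|m|}\Big)^{d-1}\lesssim\sigma^{d+1}\Big(\frac\Delta{\rho^2}\Big)^{d-1}\le\rho^{(d+1)(C_4/(s+1)-3)-5(d-1)}.$$
The last inequality uses $d+1\le2s+2$. The bound tends to zero for large $C_4$, so a suitable $\vartheta$ exists. In this case $N\ge(h/\epsilon)^d$.

For arbitrary $d$, take
$$T=\operatorname{diag}(\rho^{-7}\epsilon,\dots,\rho^{-7}\epsilon,\rho^2h),\qquad\omega_0=(\rho^6e_1+e_d)/\epsilon,\qquad\vartheta=0.$$
The slopes $\zeta=\omega'/\omega_d$ satisfy $|\zeta|\asymp\rho^6$. A nonzero difference $2\pi m/\Delta$ of two frequencies has $|m_d|\le\rho^{-5}$. Considering $m'=0$ and $m'\ne0$ separately gives $|m'-m_d\zeta|\gtrsim\rho^6$. The two slopes therefore differ by $\gtrsim\epsilon\rho^6/\Delta$, which is more than required. In this case $N\ge\rho^{7d}(h/\epsilon)^{d-1}$.

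*Step 2: the function and a smooth certificate.* Fix even smooth cutoffs $\chi_1,\chi_2$ with values in $[0,1]$. The first equals one near zero and is supported in $[-1,1]$. The second equals one on $[-1,1]$ and is supported in $[-2,2]$. Let $S$ be the Fejér mean of order $\lfloor1/\rho\rfloor$ of $\operatorname{sgn}\cos$. Then $|S|\le1$, $S$ has mean zero, and the mean of $S\cos$ is $1-O(\rho)$ times the mean of $|\cos|$. Define
$$U_\omega(t)=|\omega|^{-s-1}\chi_1(t/\rho)\cos\big(|\omega|t-(s+1)\pi/2\big),\qquad\Phi_\omega(t)=\chi_2(t/\rho)S(|\omega|t).$$
Let $x^\perp$ be the component of $x$ perpendicular to $\xi_\omega$. Let $\pi_\rho$ be the probability density on $\xi_\omega^\perp$ proportional to $\chi_1(|x^\perp|/\rho)$. Put
$$q_\omega(x)=\frac{(-1)^{s+1}}{s!}\Phi_\omega^{(s+1)}(\xi_\omega\cdot x)\,\pi_\rho(x^\perp),$$
$$u(x)=\sum_{\omega\in\Omega}\chi_1(|T(\omega-\omega_0)|)\,U_\omega(\xi_\omega\cdot x),\qquad q=\sum_{\omega\in\Omega}\chi_2(|T(\omega-\omega_0)|)\,q_\omega.$$
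Each $q_\omega$ annihilates $\Pi_s$ and is supported in $B(0,3\rho)$. For $\xi=b\,\xi_\omega+\xi^\perp$ with $b>0$,
$$q_\omega(\phi_{\xi,t})=b^s\int\pi_\rho(z)\,\Phi_\omega\big((t-\xi^\perp\cdot z)/b\big)\,dz.$$
The same formula holds up to sign for $b<0$, and the value is zero for $b=0$. Its modulus is at most one. If $|\xi^\perp|\ge\epsilon/(3\rho^2)$, each integration by parts in $z$ gains a factor $O(\rho)$ in every harmonic of $S$, so the value is $O(h^\infty)$.

By Step 1, this applies to all frequencies but at most one. Since $q(\phi_{\xi,t})=0$ for $|t|>3\rho$, we obtain $\|q\|_*\le1+O(\rho)$. For the frequencies occurring in $u$, we also have $q(\phi_{\xi_\omega,t})=\Phi_\omega(t)+O(h^\infty)$.

Taylor's formula represents $U_\omega(\xi_\omega\cdot x)$ by the atoms $\phi_{\xi_\omega,t}$ with density $U_\omega^{(s+1)}(t)/s!$. On its support,
$$U_\omega^{(s+1)}(t)=\chi_1(t/\rho)\cos(|\omega|t)+O(\epsilon/\rho).$$
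Comparing the cost of this representation with its pairing against $q$ gives
$$q(u)\ge(1-O(\rho))\|u\|_{\mathcal V},\qquad\|u\|_{\mathcal V}\asymp\rho N.\tag{E.1}$$

*Step 3: concentration.* Let $F$ be smooth and supported in the closed ball of radius $2$, with derivatives of order $l$ bounded by $C_lM^l$, where $M\ge1$. For every $R$, Poisson summation gives
$$\Big|\sum_{\omega\in\Omega} F(T(\omega-\omega_0))e^{i\omega\cdot x}\Big|\lesssim N\sum_{n\in\mathbb Z^d}\big(1+|T^{-1}(x-\Delta n)|/M\big)^{-R}.\tag{E.2}$$
As functions of $T(\omega-\omega_0)$, both $\xi_\omega$ and $\epsilon|\omega|$ have bounded derivatives of every order.

For $x\in\mathbb B$, apply (E.2) to $\epsilon^{-s-1}u(x)$ with $M=1/\rho$. Let $Z$ be the $h/10$-neighborhood of $\Delta\mathbb Z^d$. We find that $|u|\lesssim\epsilon^{s+1}N$, that $u=O(h^\infty)$ outside $Z$, and that
$$\frac{\|u\|_{L_2(\mathbb B)}}{\|u\|_{\mathcal V}}\lesssim\rho^{-1-d/2}\epsilon^{s+1}N^{-1/2}=h^{\beta_0-O(c)}N^{-1/2}.$$
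With the two lower bounds for $N$ from Step 1, the normalized function has properties 2 and 3 for the stated exponents.

Next apply (E.2) at the point $mx$ to the $m$-th harmonic of $q$, where $0<|m|\le1/\rho$. Here we may take $M=1$, because $|x|\le3\rho$ on the support of $q$. The amplitudes are $O(\rho^{-d-s}\epsilon^{-s-1})$. Thus $q=O(h^\infty)$ outside the balls of radius $h$ centered at
$$Z_1=B(0,4\rho)\cap\bigcup_{1\le m\le1/\rho}\frac\Delta m\mathbb Z^d.$$
The set $Z_1$ is $h/\rho$-separated. Since $N\det T=\Delta^d$, the variation of $q$ on each ball is $O(\rho^{-C}\epsilon^{-s-1}h^d)$, with $C$ independent of $C_4$.

*Step 4: sampling.* Restrict $q$ to these balls. Apply Lemma D.1 with $n=d$, $L=1$, and spacing a large constant multiple of $h$. We obtain a measure $\lambda$ on an $h$-separated subset of $B(0,5\rho)$ with
$$\|\lambda-q\|_*\lesssim\rho^{-C}\epsilon^{-s-1}h^{\beta_0}\sqrt{\log(1/h)}\lesssim\rho,$$
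provided that $C_4\ge C+2$. Together with (E.1), this gives property 1 after normalization. ∎

*Proof of Theorem 3.3.* For $k=\lfloor(d+1)/2\rfloor$, we have $k(d-k+1)/(4s)=\gamma$. Lemmas E.2 and E.3 therefore show that every $\beta_1<\beta_-$ is attainable. Lemma E.1 completes the proof. ∎
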